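\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^d_{>+}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\trans}{^{\intercal}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Robust Markowitz portfolios under covariance ambiguity:\\ a short martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ismail and Pham on continuous-time mean-variance portfolio selection with an ambiguous covariance matrix. The hypotheses are theirs: a known constant drift, unconstrained portfolios, and a compact, concavely parametrized set of positive definite covariance matrices. We use a single process, the state price density of the model with the smallest risk premium. Its first two moments bound the cost of the candidate strategy under every prior, and the Cauchy-Schwarz inequality bounds the cost of every strategy under the worst prior. The two bounds coincide, so no value function, verification principle or Riccati equation is needed. They also give the robust efficient frontier.
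\end{abstract}

\noindent{\bf MSC Classification:} 91G10, 60G44.

\noindent{\bf Key words:} Markowitz problem, covariance ambiguity, non-dominated priors, state price density, Hansen-Jagannathan bound.

\section{Introduction}

In the portfolio problem of Markowitz \cite{mar52}, an investor weighs the mean of terminal wealth against its variance. The variance is not linear in the law of wealth, so in continuous time the usual dynamic programming does not apply directly. For a known model, one remedy is the embedding into a linear-quadratic control problem \cite{zholi00}. Another is the martingale method, which shows that the unconstrained optimal terminal wealth is an affine function of the state price density, see \cite{bajpor98}, \cite{bieetal05}, and \cite[Section 3.1]{baumac26} for a recent Bayesian version.

When the model is not known, a robust investor judges each strategy by its worst performance over a set of priors. The one-period problem has a saddle point under convexity assumptions \cite{kimboy08}, and drift ambiguity in continuous time is treated in \cite{jinzho15}. Ambiguity about the covariance matrix leads to priors that admit no dominating measure in general. Ismail and Pham \cite[Theorem 4.1]{ismpha19} solved this case, for a known drift and under a concavity condition on the set of covariance matrices. They showed that the investor should trade as in the Black-Scholes model whose covariance matrix minimizes the risk premium. Their proof uses a verification theorem for a Bellman-Isaacs equation on the Wasserstein space, a chain rule for flows of measures, a minimax theorem, and the aggregation of solutions to McKean-Vlasov equations.

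The simplest route to this result that we know of is due to Pham, Wei and Zhou \cite[Theorem 3.1]{phaweizho22}, who state it for ambiguous drifts and correlations with known marginal volatilities. They avoid calculus on the Wasserstein space by means of a weak optimality principle, whose conditions they check in two steps. The first step posits a value function that is quadratic in the wealth and its mean, differentiates it along an arbitrary strategy, completes a square in the control, and solves three ordinary differential equations. The second step writes the candidate wealth through a stochastic exponential, and bounds the second moment of the latter by a first-order condition on the risk premium.

In this paper, we prove the theorem of Ismail and Pham, under its original hypotheses, without the optimality principle and without the first of these steps. The reason is that the exponential of the second step is, up to a deterministic factor, the state price density $Z$ of the worst-case model $\P^*$. It therefore controls all competing strategies as well. If $R^*$ is the minimal squared risk premium, the proof consists of the relations
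\[
\E_\P[Z_T]=1,\quad \E_\P[Z_T^2]\le e^{R^*T}\ \text{ for every prior }\P,
\qquad
\E_{\P^*}[Z_TX_T^\alpha]=x_0\ \text{ for every strategy }\alpha,
\]
followed by the Cauchy-Schwarz inequality. From stochastic analysis we need only It\^o's calculus, Doob's inequality and Novikov's criterion \cite{revyor99}. In particular, we do not assume the solution of the problem without ambiguity. The optimal wealth is an explicit functional of the path, so no aggregation theorem is required, and the efficient frontier follows without the Fenchel-Legendre duality of \cite[Section 5]{ismpha19}.

Each ingredient has a history. Lemma \ref{lemk} is the one-period saddle-point inequality, see \cite{kimboy08}, \cite[Lemma 4.1]{ismpha19} and \cite[Lemma 3.2]{phaweizho22}. Our upper bound is the second step of \cite{phaweizho22}, which shortens when the drift is known. Our lower bound is the inequality of Hansen and Jagannathan \cite{hanjag91}. We prove all three here. The contribution is the observation that, applied to the same process, they make up the whole proof.

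Section \ref{secprob} recalls the model. Section \ref{secmart} establishes the properties of $Z$, and Section \ref{secexpli} deduces the theorem and comments on drift uncertainty. The efficient frontier is obtained in Section \ref{secfront}.

\section{Problem formulation}\label{secprob}

We work in the setting of \cite{ismpha19}. There are $d$ risky assets, the interest rate is zero, and the horizon is $T>0$. Let $\Omega$ be the space of continuous paths from $[0,T]$ to $\R^{d+m}$ starting at $0$, with Wiener measure $\P_0$, canonical process $(B,\check B)$ and canonical filtration $\F$. The $d$-dimensional process $B$ drives the assets, and $\check B$ stands for $m\ge0$ further factors.

The drift $b\in\R^d$ is known. The covariance matrix ranges over a nonempty compact subset $\Gamma$ of the set $\Sd$ of symmetric positive definite matrices. This subset has the form $\Gamma=\gamma(\Theta)$, with $\Theta\subset\R^q$ convex. Writing $\preceq$ for the usual order on symmetric matrices, the concavity condition of \cite{ismpha19} is
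\[
\textbf{(IC)}\qquad\qquad
\tfrac12\big(\gamma(\theta_1)+\gamma(\theta_2)\big)\ \preceq\ \gamma\big(\tfrac12(\theta_1+\theta_2)\big),
\qquad \theta_1,\theta_2\in\Theta .
\]
It holds whenever $\gamma$ is affine, as in the two examples of that paper.

\medskip
\noindent{\bf Example 1 (uncertain volatilities).} The set $\Theta$ is a product of compact intervals of $(0,\infty)$, and $\gamma(\theta)={\rm diag}(\theta)$.

\medskip
\noindent{\bf Example 2 (ambiguous correlation).} Here $d=2$, $\Theta=[\underline\varrho,\bar\varrho]\subset(-1,1)$, and $\gamma(\theta)$ has diagonal entries $\sigma_1^2,\sigma_2^2$ and off-diagonal entry $\sigma_1\sigma_2\theta$, for given $\sigma_1,\sigma_2>0$.

\medskip
The set of priors $\Pc^\Theta$ consists of the laws under $\P_0$ of $(\int_0^\cdot\Sigma_t^{1/2}dB_t,\check B)$, where $(\Sigma_t)$ runs over the progressively measurable processes with values in $\Gamma$. We use two properties of this set.
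\begin{itemize}
\item Under every $\P\in\Pc^\Theta$, $B$ is a martingale and $d\langle B\rangle_t=\hat\Sigma_t\,dt$, with $\hat\Sigma_t\in\Gamma$.
\item For every $\Sigma\in\Gamma$, the constant process $\Sigma$ gives a prior under which $\hat\Sigma\equiv\Sigma$.
\end{itemize}
``Quasi surely'' (q.s.) means almost surely under each prior.

The set $\Ac$ of strategies consists of the $\R^d$-valued, $\F$-progressively measurable processes $\alpha$ with $\sup_{\P\in\Pc^\Theta}\E_\P\int_0^T\alpha_t\trans\hat\Sigma_t\alpha_t\,dt<\infty$. As $\Gamma$ is compact in $\Sd$, this is the same as
\begin{equation}\label{adm}
\sup_{\P\in\Pc^\Theta}\E_\P\int_0^T|\alpha_t|^2dt<\infty .
\end{equation}
Under each prior, the wealth generated by $\alpha$ from the capital $x_0\in\R$ is the It\^o process
\[
dX_t^\alpha=\alpha_t\trans(b\,dt+dB_t),\qquad X_0^\alpha=x_0,
\]
and $\sup_{t\le T}|X_t^\alpha|$ is square integrable by Doob's inequality. For $\lambda>0$, the robust mean-variance problem is
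\begin{equation}\label{robustMV}
V_0=\inf_{\alpha\in\Ac}\ \sup_{\P\in\Pc^\Theta}J(\alpha,\P),
\qquad
J(\alpha,\P)=\lambda\Var_\P(X_T^\alpha)-\E_\P[X_T^\alpha].
\end{equation}

\section{Martingale approach}\label{secmart}

Let $\Sigma^*$ be any minimizer of $b\trans\Sigma^{-1}b$ on the compact set $\Gamma$, and let $\P^*$ be the prior with constant covariance matrix $\Sigma^*$. Set
\[
k=(\Sigma^*)^{-1}b,\qquad R^*=k\trans b=k\trans\Sigma^*k,\qquad s=\sqrt{e^{R^*T}-1}.
\]
Concavity is needed only in the following lemma.

\begin{Lemma}\label{lemk}
Under {\bf (IC)},
\begin{equation}\label{foc}
k\trans\Sigma k\le R^*\qquad\text{for all }\Sigma\in\Gamma .
\end{equation}
\end{Lemma}

\begin{proof}
Write $\Sigma^*=\gamma(\theta^*)$, $\Sigma=\gamma(\theta)$ and $\Sigma_\varepsilon=\Sigma^*+\varepsilon(\Sigma-\Sigma^*)$. For $\varepsilon=2^{-n}$, applying {\bf (IC)} $n$ times gives $\Sigma_\varepsilon\preceq\gamma(\theta^*+\varepsilon(\theta-\theta^*))\in\Gamma$. Inversion reverses the order, so $b\trans\Sigma_\varepsilon^{-1}b\ge R^*=b\trans\Sigma_0^{-1}b$ for these $\varepsilon$. The derivative of $\varepsilon\mapsto b\trans\Sigma_\varepsilon^{-1}b$ at $0$ is therefore nonnegative, and it equals $-k\trans(\Sigma-\Sigma^*)k=R^*-k\trans\Sigma k$.
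\end{proof}

Now define
\[
N=-k\trans B,\qquad Z=\exp\big(N-\tfrac12\langle N\rangle\big),
\qquad\text{so that}\quad dZ_t=-Z_t\,k\trans dB_t .
\]
The quadratic variation can be computed path by path (see the Appendix). Thus $Z$ is one $\F$-progressively measurable process, the same for all priors.

\begin{Lemma}\label{lemZ}
Assume \eqref{foc}.
\begin{itemize}
\item[\rm(i)] For all $\P\in\Pc^\Theta$ and $t\le T$, we have $\E_\P[Z_t]=1$ and $\E_\P[Z_t^2]\le e^{R^*t}$, with equality if $\P=\P^*$. In particular, $\Var_\P(Z_T)\le\Var_{\P^*}(Z_T)=s^2$.
\item[\rm(ii)] For all $\alpha\in\Ac$, we have $\E_{\P^*}[Z_TX_T^\alpha]=x_0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) By \eqref{foc}, $\langle N\rangle_t\le R^*t$ under $\P$, with equality under $\P^*$. By Novikov's criterion, $Z$ and $\exp(2N-2\langle N\rangle)=Z^2e^{-\langle N\rangle}$ are then martingales with mean one, and the claim follows.

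(ii) Under $\P^*$, $d\langle Z,X^\alpha\rangle_t=-Z_t\,\alpha_t\trans\Sigma^*k\,dt=-Z_t\,\alpha_t\trans b\,dt$. The drift therefore cancels in the product rule:
\[
d(Z_tX_t^\alpha)=Z_t(\alpha_t-X_t^\alpha k)\trans dB_t .
\]
This local martingale is dominated by $\sup_tZ_t\cdot\sup_t|X_t^\alpha|$. Both factors are square integrable by Doob's inequality, so it is a martingale.
\end{proof}

\section{Explicit solution}\label{secexpli}

The next statement is Theorem 4.1 of \cite{ismpha19}, together with the saddle-point property noted in that paper.

\begin{Theorem}[Ismail and Pham]\label{main}
Under {\bf (IC)}, problem \eqref{robustMV} has an optimal strategy $\alpha^*\in\Ac$, which is given in terms of its wealth $X^*$ by
\begin{equation}\label{feedback}
\alpha_t^*=\Big[x_0+\frac{e^{R^*T}}{2\lambda}-X_t^*\Big](\Sigma^*)^{-1}b,
\qquad 0\le t\le T,\quad\text{q.s.}
\end{equation}
The expected terminal wealth and the optimal cost are
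\begin{equation}\label{value}
\E_\P[X_T^*]=x_0+\frac{e^{R^*T}-1}{2\lambda}\quad\text{for all }\P\in\Pc^\Theta,
\qquad\quad
V_0=-x_0-\frac{e^{R^*T}-1}{4\lambda}.
\end{equation}
Moreover, $J(\alpha^*,\P)\le V_0\le J(\alpha,\P^*)$ for all $\alpha\in\Ac$ and $\P\in\Pc^\Theta$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lemk}, we may use Lemma \ref{lemZ}. Put $v=-x_0-s^2/(4\lambda)$.

\smallskip
\noindent\emph{Step 1: one strategy against all priors.} Let $Y_t=\frac1{2\lambda}e^{R^*(T-t)}Z_t$ and $\alpha^*=Yk$. This strategy satisfies \eqref{adm} by Lemma \ref{lemZ}(i). Since $R^*=k\trans b$, we have under every prior
\[
dY_t=-Y_t\,k\trans(b\,dt+dB_t)=-dX_t^* .
\]
Hence $X^*=x_0+Y_0-Y$, which is \eqref{feedback}. In particular $X_T^*=x_0+(e^{R^*T}-Z_T)/(2\lambda)$, and Lemma \ref{lemZ}(i) gives
\begin{equation}\label{upper}
\E_\P[X_T^*]=x_0+\frac{s^2}{2\lambda},
\qquad
\Var_\P(X_T^*)\le\Var_{\P^*}(X_T^*)=\frac{s^2}{4\lambda^2}.
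\end{equation}
Thus $J(\alpha^*,\P)\le v$ for all $\P\in\Pc^\Theta$.

\smallskip
\noindent\emph{Step 2: one prior against all strategies.} Let $\alpha\in\Ac$. By Lemma \ref{lemZ} and the Cauchy-Schwarz inequality,
\begin{equation}\label{lower}
\E_{\P^*}[X_T^\alpha]-x_0=-\Cov_{\P^*}(Z_T,X_T^\alpha)\le s\sqrt{\Var_{\P^*}(X_T^\alpha)} .
\end{equation}
Since $su\le\lambda u^2+s^2/(4\lambda)$ for all real $u$, this gives $J(\alpha,\P^*)\ge v$.

\smallskip
The two steps yield $v\le V_0\le\sup_\P J(\alpha^*,\P)\le v$.
\end{proof}

\begin{Remark}[Role of concavity]
For an arbitrary compact set $\Gamma\subset\Sd$, the conclusions of Theorem \ref{main} hold if and only if \eqref{foc} does. Sufficiency is what we have just proved. Conversely, \eqref{feedback} leads to a linear equation for $X^*$, whose unique solution is the one in Step 1. Under the prior $\P$ with constant covariance matrix $\Sigma$, the variable $Z_T$ is lognormal with mean one, and
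\[
J(\alpha^*,\P)=v+\frac{e^{Tk\trans\Sigma k}-e^{R^*T}}{4\lambda}.
\]
This exceeds $v$ if $k\trans\Sigma k>R^*$.
\end{Remark}

\begin{Remark}[The two examples]
In Example 1, $\Gamma$ has a largest element, which can be taken as $\Sigma^*$. In Example 2, inequality \eqref{foc} reads $k_1k_2(\theta-\theta^*)\le0$ for all $\theta\in[\underline\varrho,\bar\varrho]$. Positions of equal signs thus force $\theta^*=\bar\varrho$, positions of opposite signs force $\theta^*=\underline\varrho$, and at most one asset is held when $\theta^*$ is interior. These are the three regimes of \cite[Theorem 4.2]{ismpha19}.
\end{Remark}

\begin{Remark}[Drift uncertainty]
Step 2 involves only $\P^*$, so it also replaces the optimality principle and the differential equations of \cite{phaweizho22} when the drift is ambiguous. Let $K\subset\R^d\times\Sd$ be bounded and convex, and suppose that $b\trans\Sigma^{-1}b$ attains its minimum $R^*$ over $K$ at $(b^*,\Sigma^*)$. Let $B$ now denote the cumulative return, so that $dX_t^\alpha=\alpha_t\trans dB_t$, and define admissibility by \eqref{adm}. Suppose that under each prior
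\[
dB_t=b_t\,dt+dM_t,\qquad d\langle M\rangle_t=\hat\Sigma_t\,dt,\qquad (b_t,\hat\Sigma_t)\in K,
\]
with $M$ a continuous martingale, and that some prior $\P^*$ has the constant coefficients $(b^*,\Sigma^*)$. Put $k=(\Sigma^*)^{-1}b^*$, and define $v$ from $R^*$ as before. Lemma \ref{lemZ} and Step 2, applied under $\P^*$ with $(b^*,M)$ in place of $(b,B)$, give $J(\alpha,\P^*)\ge v$ for all admissible $\alpha$.

The opposite bound is the following computation from \cite{phaweizho22}. Differentiating the risk premium along segments from $(b^*,\Sigma^*)$ gives $k\trans\Sigma k-2k\trans b\le-R^*$ on $K$. Take $\alpha^*=Yk$, where $Y=\frac{1}{2\lambda}\exp(R^*T-k\trans B-\frac12\langle k\trans B\rangle)$. Then again $X^*=x_0+Y_0-Y$, and
\[
Y_t^2=Y_0^2\,\exp\big(-2k\trans M_t-2\langle k\trans M\rangle_t\big)\,
\exp\Big(\int_0^t(k\trans\hat\Sigma_uk-2k\trans b_u)\,du\Big).
\]
Hence $\E_\P[Y_t^2]\le Y_0^2e^{-R^*t}$, and $\alpha^*$ is admissible. With $y=\E_\P[Y_T]$,
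\[
J(\alpha^*,\P)=\lambda\E_\P[Y_T^2]+(y-\lambda y^2)-x_0-Y_0
\le\frac{e^{R^*T}}{4\lambda}+\frac1{4\lambda}-x_0-\frac{e^{R^*T}}{2\lambda}=v .
\]
So $(\alpha^*,\P^*)$ is again a saddle point, with value $v$.
\end{Remark}

\section{Robust efficient frontier}\label{secfront}

We return to a known drift. For a variance level $\vartheta>0$, the robust Markowitz problem is
\[
U_0(\vartheta)=\sup\big\{\Ec(\alpha):\ \alpha\in\Ac,\ \Rc(\alpha)\le\vartheta\big\},
\]
where $\Ec(\alpha)=\inf_{\P\in\Pc^\Theta}\E_\P[X_T^\alpha]$ and $\Rc(\alpha)=\sup_{\P\in\Pc^\Theta}\Var_\P(X_T^\alpha)$. The bounds \eqref{upper} and \eqref{lower} keep the mean and the variance apart, so they also prove Theorem 5.1 of \cite{ismpha19}.

\begin{Theorem}[Ismail and Pham]
Under {\bf (IC)},
\[
U_0(\vartheta)=x_0+\sqrt{\vartheta}\,\sqrt{e^{R^*T}-1},\qquad\vartheta>0 .
\]
If $b\ne0$, the supremum is attained by the strategy \eqref{feedback} with $\lambda=s/(2\sqrt\vartheta)$.
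\end{Theorem}

\begin{proof}
If $\Rc(\alpha)\le\vartheta$, then $\Ec(\alpha)\le\E_{\P^*}[X_T^\alpha]\le x_0+s\sqrt\vartheta$ by \eqref{lower}. If $b=0$, then $s=0$ and $\alpha=0$ attains this bound. Otherwise $s>0$, and \eqref{upper} with the stated $\lambda$ gives $\Rc(\alpha^*)=\vartheta$ and $\Ec(\alpha^*)=x_0+s\sqrt\vartheta$.
\end{proof}

Relation \eqref{upper} also shows that $\E_\P[X_T^*]-x_0\ge s\sqrt{\Var_\P(X_T^*)}$ under every prior. This is the lower bound $s$ on the Sharpe ratio found in \cite{ismpha19}.

\appendix
\section{Appendix: Pathwise quadratic variation}

That the quadratic variation has a version independent of the prior is classical \cite{kar95}, and is already part of the model in \cite{ismpha19}. For completeness, here is a direct argument for $N=-k\trans B$. Let $t_j^n=jT2^{-n}$, let $\eta_n(u)$ be the largest of these points not exceeding $u$, and set
\[
Q_t^n=\sum_{j=0}^{2^n-1}\big(N_{t\wedge t^n_{j+1}}-N_{t\wedge t^n_j}\big)^2 .
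\]
Each $Q^n$ is continuous and $\F$-adapted. So the process $Q$ equal to $\limsup_nQ^n$ where this is finite, and to $0$ elsewhere, is $\F$-progressively measurable.

Under any prior $\P$ considered in this paper, the drift of $N$ and the density of $\langle N\rangle$ are bounded. Hence $\E_\P|N_u-N_{\eta_n(u)}|^2=O(2^{-n})$, uniformly in $u$. By It\^o's formula,
\[
Q_t^n-\langle N\rangle_t=2\int_0^t\big(N_u-N_{\eta_n(u)}\big)\,dN_u ,
\]
and the Doob and Cauchy-Schwarz inequalities give $\E_\P\sup_{t\le T}|Q_t^n-\langle N\rangle_t|^2=O(2^{-n})$. These bounds are summable, so $Q=\langle N\rangle$ on $[0,T]$, $\P$-almost surely.

\end{document}
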